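# Smoothing over folded 3D domains without bottlenecks: Geodesic locality, pointwise risk, and the price of a wrongly bridged mesh

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spatial regression with partial differential equation regularization (SR-PDE) is meant to prevent leakage between locations that are close in space but far apart within the domain. We prove that its finite element estimator has this property: the weight of an observation decays exponentially in geodesic distance, on the scale of the bandwidth. We consider diffusion operators with Neumann conditions and quasi-uniform tetrahedral meshes, on domains that satisfy a volume growth condition and a Poincaré inequality. The constants do not otherwise depend on the folding of the domain. Data observed at mesh nodes need only a lower bound on their density. The conclusion fails without the Poincaré inequality, which excludes bottlenecks. We deduce pointwise and uniform risk bounds. We then let the mesh contain spurious bridges, attached at $s$ unknown nodes. For bounded finite element signals of bounded roughness, and suitable tuning constants, a local choice of the smoothing parameter matches the risk of SR-PDE on the unknown true domain, up to an additive term of order $(s+1)/n$ times a logarithmic factor. On a family of voxel domains with $n^{1/3}\le s\le n^{2/3}$, every estimator incurs a risk of order at least $s/n$, and SR-PDE with any fixed smoothing parameter incurs at least $(s/n)^{3/4}$.

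**KEYWORDS**
equivalent kernel, finite elements, minimax risk, neuroimaging, segmentation error, smoothing

## 1 | INTRODUCTION

This article concerns the estimation of a signal over a folded three-dimensional (3D) domain. The gray matter of the brain is the leading example. The two banks of a sulcus almost touch, yet they may carry unrelated signals, and a smoother based on Euclidean distance mixes them. Arnone et al. (2023) addressed this leakage by extending SR-PDE to tetrahedral meshes. Their proposal raises two questions. Does the estimator follow the distance within the domain, uniformly in the complexity of the folds? And what can be achieved when the mesh, which comes from a segmented image, joins banks that are in fact separate? Such defects are common in cortical reconstruction (Fischl et al., 2001).

Leakage has motivated many methods for two-dimensional domains, including those of Ramsay (2002), Wang and Ranalli (2007), Wood et al. (2008), and Sangalli et al. (2013). Li et al. (2024) study penalized splines in 3D. For SR-PDE, Arnone et al. (2022) prove consistency over a fixed planar domain, while the asymptotic results of Arnone et al. (2023) keep both the domain and the mesh fixed. Neither of these two analyses bounds the influence of an observation or allows the domain to be wrong.

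The locality of smoothing splines on an interval is classical (Nychka, 1995; Silverman, 1984). In several dimensions, decay estimates are known for spline interpolation in Euclidean space and on smooth manifolds (Hangelbroek, 2012; Hangelbroek et al., 2010; Matveev, 1992). They are also known for Gaussian processes with Dirichlet conditions, observed without noise at evenly spread points (see Schäfer et al., 2021, and references therein). These results concern penalties equivalent to a Sobolev norm or seminorm, which behave well under multiplication by a smooth cutoff. The SR-PDE penalty lacks this equivalence on nonconvex polyhedra and for rough coefficients. For interpolation with the same penalty, under Dirichlet conditions, Owhadi et al. (2014) observed exponential decay numerically.

We answer both questions for diffusion operators with Neumann conditions, quasi-uniform meshes, and domains with controlled volume growth and no bottlenecks. First, we prove exponential decay of the SR-PDE weights in geodesic distance. When the data lie at mesh nodes, as in imaging, they may be clustered in any way, provided that each ball of the size of the bandwidth contains enough of them. No elliptic regularity is used, and the mesh may have obtuse angles. The proof rests on a compensation between two unknowns. Where data are dense, the Laplacian of the weight function is irregular, but the data force the weight function itself to be small. A Hardy inequality shows that the two effects cancel over all scales.

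Second, we use locality to control the effect of spurious bridges. We construct an estimator from a few ordinary SR-PDE fits on the wrong mesh, without locating the errors. On a family of voxel domains with $n$ observations, it keeps the mean squared error $n^{-4/7}$ with up to $n^{3/7}/\log^5n$ wrongly connected nodes. No estimator keeps this rate when their number is of larger order than $n^{3/7}$. To our knowledge, neither result was previously available.

Section 2 presents the locality theorem, a counterexample with bottlenecks, and the risk bounds. Section 3 treats wrong meshes, and Section 4 discusses limitations. All proofs are in the Supporting Information, which follows the references.

## 2 | SMOOTHING WITH PDE PENALIZATION OVER FOLDED DOMAINS

Let $\Omega\subset\mathbb R^3$ be the connected union of the closed tetrahedra of a conforming mesh $\mathcal T$ with $N$ nodes. We observe
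$$z_i=f(p_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where the locations $p_i\in\Omega$ are fixed and may repeat, and the errors are independent $\mathcal N(0,\sigma^2)$.

Let $V_h$ be the space of linear finite elements, with nodal basis $\boldsymbol\psi=(\psi_1,\dots,\psi_N)^\top$. Write $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, and set $a(u,v)=\int_\Omega K\nabla u\cdot\nabla v$. The operator $-\mathrm{div}(K\nabla\,\cdot)$ with homogeneous Neumann conditions is discretized by the map $L_h:V_h\to V_h$ satisfying $(L_hu,v)=a(u,v)$. The SR-PDE estimator $\hat f$ minimizes
$$J_\lambda(v)=\sum_{i=1}^n\{z_i-v(p_i)\}^2+\lambda\int_\Omega(L_hv)^2,\qquad v\in V_h .$$
As in Arnone et al. (2023), let $\Psi=\{\psi_k(p_i)\}$, let $R_0$ and $R_1$ be the mass and stiffness matrices, and set $P=R_1R_0^{-1}R_1$. Then
$$\hat f(x)=\sum_{i=1}^n\kappa(x,p_i)z_i,\qquad \kappa(x,y)=\boldsymbol\psi(x)^\top(\Psi^\top\Psi+\lambda P)^{-1}\boldsymbol\psi(y).$$
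The weights $\kappa(x,p_i)$ sum to one, since constants are not penalized.

### 2.1 | Assumptions on the domain, the mesh, and the design

Let $d(x,y)$ be the length of the shortest path from $x$ to $y$ in $\Omega$. Let $B(x,r)$ be the open ball for this geodesic distance, and $V(x,r)$ its volume. We fix a constant $C_0\ge1$.

**(A1)** For all $x$ and $0<r\le r'$, $\;V(x,r')\le C_0(r'/r)^3V(x,r)$.

**(A2)** For every ball $B=B(x,r)$ and Lipschitz function $v$, with mean $v_B$ on $B$,
$$\int_B|v-v_B|\le C_0\,r\int_{B(x,C_0r)}|\nabla v| .$$

**(A3)** Each tetrahedron has diameter at most $h$ and contains a Euclidean ball of radius $h/C_0$. The tensor $K$ is measurable and symmetric, with eigenvalues in $[C_0^{-1},C_0]$.

The Poincaré inequality (A2) prevents two large parts of a ball from communicating only through a narrow neck. Every fixed Lipschitz polyhedron satisfies (A1) and (A2). Convex bodies satisfy them with an absolute constant, whatever their aspect ratio (Acosta & Durán, 2004). Both conditions are preserved by maps that are bi-Lipschitz for the geodesic distances. A slab may therefore be folded any number of times with bounded stretching, leaving arbitrarily narrow gaps, while $C_0$ stays bounded.

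For a bandwidth $b\ge h$, set $\nu=\lambda/b^4$. We use two conditions on the design.

**(B1)** Every ball $B(x,b)$ contains at least $\nu V(x,b)$ data locations.

**(B2)** Every tetrahedron contains at most $C_0\lambda/h$ data locations that are not nodes.

For any design and any $\lambda$, condition (B1) holds when $b$ is large enough. It expresses the usual relation $b=(\lambda/\nu)^{1/4}$, with $\nu$ a lower bound on the data density. Condition (B2) is void when the data lie at nodes. Throughout, $C$ and $c$ denote positive constants that depend only on $C_0$.

### 2.2 | Geodesic locality

**Theorem 1.** *Assume (A1)–(A3), (B1), and (B2). For all $x,y\in\Omega$ and $t\ge0$,*
$$|\kappa(x,y)|\le\frac{C\,e^{-c\,d(x,y)/b}}{\nu V(x,b)},\qquad \sum_{i:\,d(x,p_i)\ge t}\kappa(x,p_i)^2\le\frac{C\,e^{-ct/b}}{\nu V(x,b)} .$$

The proof occupies Sections A and B of the Supporting Information. The influence of an observation across a sulcus is thus exponentially small in the length of the path around the sulcus, measured in bandwidths. The width of the gap plays no role.

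Bottlenecks might be expected to reduce leakage further. They can instead transmit it over any distance.

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. For every integer $k\geq1$, there are a domain, a mesh, a design, and values $\lambda,b$ that satisfy (A1), (A3), (B1), and (B2), with $K=I$ and $\nu V(\cdot,b)\ge1/C_0$, and a point $x$ such that*
$$d(x,p_1)\ge kb,\qquad |\kappa(x,p_1)|\ge1/2 .$$

The example, given in Section C, is a chain of chambers with one observation in each neck.

### 2.3 | Pointwise and uniform risk

For $0<\alpha\le1$, let $\mathcal H^\alpha(\Lambda)$ be the class of functions with $|f(x)-f(y)|\le\Lambda\,d(x,y)^\alpha$. Its members may differ greatly between the two banks of a sulcus.

**Theorem 2.** *Assume the hypotheses of Theorem 1.*

*(i) If $f\in V_h$ and $\|L_hf\|_\infty\le\Lambda$, then, for every $x\in\Omega$,*
$$|\mathbb E\hat f(x)-f(x)|\le C\Lambda b^2,\qquad \operatorname{Var}\hat f(x)\le\frac{C\sigma^2}{\nu V(x,b)},$$
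*and*
$$\mathbb E\|\hat f-f\|_\infty^2\le C\Lambda^2b^4+\frac{C\sigma^2\log N}{\nu\inf_xV(x,b)} .$$

*(ii) Suppose also that every ball $B(y,b)$ contains at most $C_0\nu V(y,b)$ locations. Then, for any bounded $f$,*
$$\|\mathbb E\hat f-f\|_\infty\le C\inf_{v\in V_h}\{\|f-v\|_\infty+b^2\|L_hv\|_\infty\}.$$
*For $f\in\mathcal H^\alpha(\Lambda)$, the bias is at most $C\Lambda b^\alpha$. If $\Lambda^2b^{2\alpha}=\sigma^2/\{\nu V(x,b)\}$, the maximal mean squared error of $\hat f(x)$ over $\mathcal H^\alpha(\Lambda)$ is at most $C$ times the minimax risk for the given domain and design.*

The proof is in Section D. Suppose that $\nu\asymp n/|\Omega|$ and that the assumptions hold at the bandwidth that balances bias and variance. For a solid body of unit size, $V(x,b)\asymp b^3$, and part (i) gives the pointwise mean squared error $n^{-4/7}$, up to and including the boundary. For a folded sheet of unit area that is thinner than the bandwidth, the same bound gives the two-dimensional rate $n^{-2/3}$.

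## 3 | SMOOTHING ON A WRONGLY BRIDGED MESH

We now suppose that the true mesh $\mathcal T$ is unknown. The analyst has a connected conforming mesh $\mathcal T'\supset\mathcal T$ with $N'$ nodes. It satisfies (A3), but need not satisfy (A1) or (A2). Let $\Xi$ be the unknown set of nodes of $\mathcal T$ that are vertices of added tetrahedra, and suppose that $\Xi$ has at most $s$ elements.

Some of the $n$ locations may now lie in the added tetrahedra, outside $\Omega$. The observations there have the same noise, and arbitrary means in $[-M,M]$. We assume that
$$f\in V_h,\qquad \|f\|_\infty\le M,\qquad\|L_hf\|_\infty\le\Lambda. \tag{1}$$
Here $V_h$, $L_h$, distances, and volumes all refer to the true domain. The risk of an estimator $\bar f$ is
$$\mathcal R(\bar f)=|\Omega|^{-1}\,\mathbb E\int_\Omega(\bar f-f)^2 .$$

We ask that the design conditions hold down to the scale of the data spacing.

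**(D)** There are $\nu\ge n/(C_0|\Omega|)$ and $b_{\min}\ge h$, with $\nu V(\cdot,b_{\min})\le C_0$, such that the locations in $\Omega$ satisfy (B1) and (B2) for every bandwidth $r\ge b_{\min}$, with $\lambda=\nu r^4$.

We also fix a bandwidth $b$ that does not oversmooth:
$$b_{\min}\le b\le\operatorname{diam}\Omega,\qquad \Lambda^2b^4\le\frac{C_0\sigma^2}{\nu V(x,b)}\quad\text{for all }x\in\Omega. \tag{2}$$

### 3.1 | Local choice of the smoothing parameter

We use the method of Lepski (1990), in the form given by Goldenshluger and Nemirovski (1997). Set $\ell=\log(2nN')$ and $\gamma=C_2\sqrt\ell$, where $C_2$ is a sufficiently large constant depending on $C_0$.

*Step 1.* Let $b_j=2^{-j}b$ for $j=0,\dots,j_*$, where $b_{\min}\le b_{j_*}<2b_{\min}$. Compute the SR-PDE estimate $\hat f_j$ on $\mathcal T'$ with $\lambda=\nu b_j^4$, and its pointwise standard deviation $\sigma_j(x)$. Let $\mathcal I_j(x)$ be the closed interval with center $\hat f_j(x)$ and half-width $\gamma\{\sigma_j(x)+\Lambda b^2\}+M/n$.

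*Step 2.* Take the smallest $j$ for which $\mathcal I_j(x)\cap\dots\cap\mathcal I_{j_*}(x)$ is nonempty. Project $\hat f_0(x)$ onto this intersection, and then onto $[-M,M]$. Call the result $\tilde f(x)$.

The procedure uses the constants $\nu,b,b_{\min},\sigma,M,\Lambda$, and $C_2$. It uses neither $\Xi$ nor $s$.

**Theorem 3.** *Let $\mathcal T$ satisfy (A1)–(A3), let $\mathcal T'$ be as above, and assume (D), (1), and (2). Let $\hat f^\circ$ be the SR-PDE estimator with $\lambda=\nu b^4$, computed on the true mesh from the data in $\Omega$. Then*
$$\mathcal R(\tilde f)\le\mathcal R(\hat f^\circ)+C(\sigma^2+M^2)\,\frac{(s+1)\,\ell^5}{n}.$$

The proof is in Section E. The oracle risk appears with constant one, and the bridges may have any shape and position.

### 3.2 | Lower bounds

The next result shows that the additive term is necessary, apart from the logarithm, and that a single smoothing parameter does not attain it.

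**Theorem 4.** *Let $K=I$ and $\sigma=M=1$. Take one observation at each of the $n=(m+1)^3$ points of the regular grid of the unit cube, where $m$ is a large multiple of 16. Let $n^{1/3}\le s\le n^{2/3}$. There are a mesh $\mathcal T'$ and a finite family of pairs $(\mathcal T,f)$, all meshes having the grid as their set of nodes, with the following properties. All constants are absolute.*

*(i) Every pair satisfies the hypotheses of Theorem 3 with the same tuning constants, and*
$$\mathcal R(\hat f^\circ)\le Cn^{-4/7},\qquad\mathcal R(\tilde f)\le C\{n^{-4/7}+(s/n)\log^5n\}.$$

*(ii) Every estimator based on the data and on $\mathcal T'$ has maximal risk over the family at least $c\,(n^{-4/7}+s/n)$.*

*(iii) For every nonrandom $\lambda>0$, SR-PDE on $\mathcal T'$ has maximal risk over the family at least $c\,(s/n)^{3/4}$.*

The proof is in Section F. The threshold for retaining the oracle rate is therefore $s\approx n^{3/7}$, up to logarithms. At that threshold, the bound in (iii) has already risen to $n^{-3/7}$.

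The case $s=n^{2/3}$ measures the value of knowing the domain. Any method that sees only the locations and the responses, and in particular any Euclidean smoother, then has maximal risk at least $cn^{-1/3}$. On the same family, SR-PDE with the true mesh attains $n^{-4/7}$.

## 4 | DISCUSSION

Theorem 1 gives a precise sense in which SR-PDE respects the shape of the domain, and Proposition 1 shows that this is not automatic. The difficulty comes from narrow necks inside the domain, while narrow gaps between its folds are harmless. Since Theorem 1 is deterministic, it also applies to the smoothing step of the functional principal component algorithm of Arnone et al. (2023), for any vector of scores.

Several restrictions remain. We have not treated graded meshes, transport and reaction terms, other boundary conditions, or covariates. Theorem 3 concerns added tetrahedra and finite element signals, and takes its tuning constants as known. We have not determined the best power of the logarithm in that theorem. Our constants are not calibrated for practice, so the choice of $\gamma$ calls for a numerical study.

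## REFERENCES

Acosta, G. & Durán, R.G. (2004) An optimal Poincaré inequality in $L^1$ for convex domains. *Proceedings of the American Mathematical Society*, 132, 195–202.

Aguilera, N.E. & Caffarelli, L.A. (1986) Regularity results for discrete solutions of second order elliptic problems in the finite element method. *Calcolo*, 23, 327–353.

Arnone, E., Kneip, A., Nobile, F. & Sangalli, L.M. (2022) Some first results on the consistency of spatial regression with partial differential equation regularization. *Statistica Sinica*, 32, 209–238.

Arnone, E., Negri, L., Panzica, F. & Sangalli, L.M. (2023) Analyzing data in complicated 3D domains: smoothing, semiparametric regression, and functional principal component analysis. *Biometrics*, 79, 3510–3521.

Björn, A. & Björn, J. (2011) *Nonlinear potential theory on metric spaces*. Zürich: European Mathematical Society.

Demko, S., Moss, W.F. & Smith, P.W. (1984) Decay rates for inverses of band matrices. *Mathematics of Computation*, 43, 491–499.

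Diening, L., Scharle, T. & Süli, E. (2021) Uniform Hölder-norm bounds for finite element approximations of second-order elliptic equations. arXiv:2004.09341.

Fischl, B., Liu, A. & Dale, A.M. (2001) Automated manifold surgery. *IEEE Transactions on Medical Imaging*, 20, 70–80.

Goldenshluger, A. & Nemirovski, A. (1997) On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics*, 6, 135–170.

Hajłasz, P. (1999) Pointwise Hardy inequalities. *Proceedings of the American Mathematical Society*, 127, 417–423.

Hajłasz, P. & Koskela, P. (2000) Sobolev met Poincaré. *Memoirs of the American Mathematical Society*, 145(688).

Hangelbroek, T. (2012) The penalized Lebesgue constant for surface spline interpolation. *Proceedings of the American Mathematical Society*, 140, 173–187.

Hangelbroek, T., Narcowich, F.J. & Ward, J.D. (2010) Kernel approximation on manifolds I: bounding the Lebesgue constant. *SIAM Journal on Mathematical Analysis*, 42, 1732–1760.

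Kilpeläinen, T. & Malý, J. (1994) The Wiener test and potential estimates for quasilinear elliptic equations. *Acta Mathematica*, 172, 137–161.

Korostelev, A.P. & Tsybakov, A.B. (1993) *Minimax theory of image reconstruction*. New York: Springer.

Lepski, O.V. (1990) On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35, 454–466.

Li, X. et al. (2024) Nonparametric regression for 3D point cloud learning. *Journal of Machine Learning Research*, 25. arXiv:2106.04255.

Matveev, O.V. (1992) Spline interpolation of functions of several variables and bases in Sobolev spaces. *Trudy Matematicheskogo Instituta imeni Steklova*, 198, 125–152.

Nychka, D. (1995) Splines as local smoothers. *Annals of Statistics*, 23, 1175–1197.

Owhadi, H., Zhang, L. & Berlyand, L. (2014) Polyharmonic homogenization, rough polyharmonic splines and sparse super-localization. *ESAIM: Mathematical Modelling and Numerical Analysis*, 48, 517–552.

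Ramsay, T. (2002) Spline smoothing over difficult regions. *Journal of the Royal Statistical Society: Series B*, 64, 307–319.

Sangalli, L., Ramsay, J. & Ramsay, T. (2013) Spatial spline regression models. *Journal of the Royal Statistical Society: Series B*, 75, 681–703.

Schäfer, F., Katzfuss, M. & Owhadi, H. (2021) Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM Journal on Scientific Computing*, 43, A2019–A2046.

Silverman, B.W. (1984) Spline smoothing: the equivalent variable kernel method. *Annals of Statistics*, 12, 898–916.

Tsybakov, A.B. (2009) *Introduction to nonparametric estimation*. New York: Springer.

Wang, H. & Ranalli, M. (2007) Low-rank smoothing splines on complicated domains. *Biometrics*, 63, 209–217.

Wood, S., Bravington, M. & Hedley, S. (2008) Soap film smoothing. *Journal of the Royal Statistical Society: Series B*, 70, 931–955.

Zatorska-Goldstein, A. (2005) Very weak solutions of nonlinear subelliptic equations. *Annales Academiae Scientiarum Fennicae Mathematica*, 30, 407–436.

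## SUPPORTING INFORMATION

We rescale lengths so that $h=1$. This replaces $\lambda$ by $\lambda/h$ and leaves the weights and assumptions unchanged. Write $\|\cdot\|$ for the $L^2$, Euclidean, or spectral norm, $I_h$ for nodal interpolation, and
$$\langle v\rangle_{q,B}=\Big(|B|^{-1}\int_B|v|^q\Big)^{1/q}.$$
For $B=B(x,r)$, let $tB=B(x,tr)$, and let $V_h(B)$ consist of the elements of $V_h$ that vanish outside $B$. We call $u\in V_h$ *harmonic in* $B$ if $a(u,v)=0$ for all $v\in V_h(B)$.

### A | Pointwise estimates for finite element functions

We use the following known facts.

*Sobolev–Poincaré inequalities.* Since $d$ is a geodesic distance, (A1) and (A2) imply, for every ball $B$ of radius $r$,
$$\langle v-v_B\rangle_{2,B}\le Cr\langle\nabla v\rangle_{6/5,B},\qquad \langle v-v_B\rangle_{6,B}\le Cr\langle\nabla v\rangle_{2,B}. \tag{3}$$
See Hajłasz and Koskela (2000, Sections 5 and 9) or Björn and Björn (2011, Chapter 4). If $r\le\operatorname{diam}\Omega/4$, then $3B$ contains a ball of radius $r$ disjoint from $B$. Hence
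$$\|v\|\le Cr\|\nabla v\|\qquad\text{for }v\in V_h(B). \tag{4}$$

*Gehring's lemma.* Suppose that $\langle F\rangle_{2,B}\le C\langle F\rangle_{6/5,3B}$ whenever $3B$ is contained in a ball $B^*$. Then $\langle F\rangle_{2+\beta,cB^*}\le C\langle F\rangle_{2,B^*}$, for some $\beta\in(0,1]$ depending only on the constants (Zatorska-Goldstein, 2005).

*Maximal theorem.* Under (A1), the uncentered maximal operator over geodesic balls is bounded on $L^q(\Omega)$ for $q>1$ (Björn & Björn, 2011, Chapter 3).

*Inverse inequalities.* For $v\in V_h$ and a tetrahedron $\tau$, we have $\sup_\tau(|v|+|\nabla v|)\le C\|v\|_{L^2(\tau)}$. By shrinking $\tau$ about $x\in\tau$, we also get $|v(x)|\le C\langle v\rangle_{2,B(x,r)}$ for all $r$ below any fixed constant.

The first lemma is a discrete De Giorgi estimate. Under angle conditions on the mesh, such estimates are due to Aguilera and Caffarelli (1986) and Diening et al. (2021). We control the interpolation errors by Gehring's lemma instead, and iterate over shrinking balls as in Kilpeläinen and Malý (1994).

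**Lemma 1.** *If $u$ is harmonic in $B(x,r)$, then $|u(x)|\le C\langle u\rangle_{2,B(x,r)}$.*

*Proof. Step 1: gradient estimates.* Let $u$ be harmonic in $3B$, where $B=B(y,t)$ and $t\ge2$. Take a $(2/t)$-Lipschitz function $\eta$ with values in $[0,1]$, equal to one on $B(y,t+1)$ and zero outside $2B$. Let $\eta_\tau$ be its maximum over the vertices of $\tau$. For $v\in V_h$, we have $I_h(\eta^2v)\in V_h(3B)$ and, on $\tau$,
$$|\nabla I_h(\eta^2v)-\eta_\tau^2\nabla v|\le Ct^{-1}\eta_\tau\sup_\tau|v| . \tag{5}$$
Testing with $I_h(\eta^2u)$ and applying Young's inequality gives
$$\langle\nabla u\rangle_{2,B}\le Ct^{-1}\langle u\rangle_{2,3B}. \tag{6}$$

Apply (6) to $u-u_{3B}$ and use (3). This yields $\langle\nabla u\rangle_{2,B}\le C\langle\nabla u\rangle_{6/5,3B}$. The last inequality also holds for $t<2$, because $\nabla u$ is constant on each tetrahedron, and every tetrahedron meeting $B$ fills a fixed fraction of $3B$. By Gehring's lemma and (6), there is a constant $\theta\in(0,1/9)$ such that, for $u$ harmonic in $B(x,r)$ and $\theta r\ge2$,
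$$\langle\nabla u\rangle_{2+\beta,B(x,3\theta r)}\le Cr^{-1}\langle u\rangle_{2,B(x,r)}. \tag{7}$$

*Step 2: truncation.* Suppose in addition that $\langle u\rangle_{2,B(x,r)}\le2$. Let $k\ge0$ and $0<\delta\le1$, and set $Y(k,r)=\langle(|u|-k)_+\rangle^2_{2,B(x,r)}$.

Let $\phi$ be zero below $k$, one above $k+\delta/2$, and linear in between. Let $F(t)=\int_k^t\phi$ and $\phi_\tau=\max_\tau\phi(u)$. On $\tau$, the mean value theorem along the edges gives
$$|\nabla I_hF(u)-\phi_\tau\nabla u|\le C|\nabla u|\min(1,|\nabla u|/\delta)\le C\delta^{-\beta}|\nabla u|^{1+\beta}.$$
Also $\sup_\tau F(u)\le\phi_\tau\{(u-k)_++|\nabla u|\}$ at every point of $\tau$.

Test with $I_h(\eta^2F(u))$, where $\eta$ is the cutoff for $B(x,\theta r)$. By (5) and Young's inequality,
$$\int_{B(x,\theta r)}\phi_\tau|\nabla u|^2\le C\int_{B(x,3\theta r)}\Big\{\frac{(u-k)_+^2+|\nabla u|^2}{r^2}+\delta^{-\beta}|\nabla u|^{2+\beta}\Big\}.$$
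The function $u_\delta=(u-k-\delta/2)_+$ satisfies $|\nabla u_\delta|^2\le\phi_\tau|\nabla u|^2$. Thus (3) and (7) give
$$\langle u_\delta\rangle^2_{6,B(x,\theta r)}\le C\{Y(k,r)+(\delta r)^{-\beta}\}.$$
We have $(u-k-\delta)_+^2\le(2/\delta)^4u_\delta^6$, and the same argument applies to $-u$. Therefore, with a constant $C_1\ge1$,
$$\delta^{-2}Y(k+\delta,\theta r)\le C_1\{\delta^{-2}Y(k,r)+\delta^{-3}r^{-\beta}\}^3. \tag{8}$$

*Step 3: iteration.* Set $\zeta=(32C_1)^{-1/2}$. Choose a constant $r_*$ such that
$$\theta r_*\ge2,\qquad r_*^{-\beta/4}\le\zeta,\qquad\sum_{i\ge0}(\theta^{-i}r_*)^{-\beta/4}\le1/2 .$$
For $r<r_*$, the lemma is an inverse inequality. Otherwise, normalize $u$ so that $Y(0,r)=\zeta/16$. As long as $r_j=\theta^jr\ge r_*$, define
$$\delta_j=2^{-j-2}+r_j^{-\beta/4},\qquad k_j=\sum_{i<j}\delta_i\le1 .$$
Then $\delta_j\le1$, $\delta_{j+1}\ge\delta_j/2$, and $\delta_j^{-3}r_j^{-\beta}\le\zeta$.

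We claim that $Y(k_j,r_j)\le\zeta\delta_j^2$. This holds for $j=0$. If it holds for $j$, then $\langle u\rangle_{2,B(x,r_j)}\le2$, and (8) gives
$$Y(k_{j+1},r_{j+1})\le4C_1(2\zeta)^3\delta_{j+1}^2=\zeta\delta_{j+1}^2 .$$
At the last index, $r_j<r_*/\theta$ and $\langle u\rangle_{2,B(x,r_j)}\le2$. The inverse inequality yields $|u(x)|\le C$. ∎

**Lemma 2.** *Let $B=B(x,r)$ and $u,g\in V_h$.*

*(a) If $a(u,v)=(\phi,v)+\int F\cdot\nabla v$ for all $v\in V_h(B)$, then*
$$|u(x)|\le C\{\langle u\rangle_{2,B}+r^2\langle\phi\rangle_{2,B}+r\|F\|_\infty\}.$$

*(b) Let $2\le r\le\operatorname{diam}\Omega/16$. If $a(g,v)=\int v\,d\pi$ for all $v\in V_h(4B)$, where $\pi$ is a signed measure, then*
$$\int_B|\nabla g|\le Cr^{-1}|B|^{1/2}\|g\|_{L^2(4B)}+Cr|\pi|(4B).$$

*Proof.* (a) By (A1), we may assume that $r\le\operatorname{diam}\Omega/4$. Let $B_j=2^{-j}B$, and let $u_j\in V_h(B_j)$ solve the given equation for test functions in $V_h(B_j)$. By (4) and (A1),
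$$\langle u_j\rangle_{2,B_j}\le C\{4^{-j}r^2\langle\phi\rangle_{2,B_j}+2^{-j}r\|F\|_\infty\}\le C2^{-j/2}\{r^2\langle\phi\rangle_{2,B}+r\|F\|_\infty\}.$$
The function $u-u_0$ is harmonic in $B$, and $u_{j-1}-u_j$ is harmonic in $B_j$. Moreover, $u_j=0$ for large $j$. Apply Lemma 1 to each difference and sum.

(b) Let $g_1\in V_h(4B)$ solve $a(g_1,v)=\int_{3B}v\,d\pi$ for all $v\in V_h(4B)$. Given $\phi$ and $F$, let $u\in V_h(4B)$ solve the equation in (a) on $4B$. By (4), and by (a) on balls of radius $r$ centered in $3B$,
$$\Big|(\phi,g_1)+\int F\cdot\nabla g_1\Big|=\Big|\int_{3B}u\,d\pi\Big|\le C\{r^2\langle\phi\rangle_{2,4B}+r\|F\|_\infty\}\,|\pi|(4B).$$
By duality, $\int|\nabla g_1|\le Cr|\pi|(4B)$ and $\|g_1\|\le Cr^2|B|^{-1/2}|\pi|(4B)$. Since $g-g_1$ is harmonic in $3B$, inequality (6) completes the proof. ∎

### B | Proof of Theorem 1

Let $\mu=\lambda^{-1}\sum_i\delta_{p_i}$, and let $\mu_1$ be the part of $\mu$ carried by points that are not nodes. Fix $x_0\in\Omega$, and set $u=\lambda\kappa(x_0,\cdot)$ and $g=L_hu$. For all $v\in V_h$,
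$$(g,v)=a(u,v),\qquad a(g,v)+\int uv\,d\mu=v(x_0). \tag{9}$$
Define two measures by
$$\mathsf e(U)=\int_Ug^2+\int_Uu^2\,d\mu,\qquad\mathcal E(U)=\mathsf e(U)+\int_U\{b^{-2}|\nabla u|^2+b^{-4}u^2\}.$$
With $U_t=\{y:d(x_0,y)\ge t\}$, we shall prove that
$$\mathcal E(U_t)\le Ce^{-ct/b}\,b^4/V(x_0,b). \tag{10}$$

*Step 1: the local scale of the design.* Define
$$\rho(x)=\inf\{r+d(x,y):\ y\in\Omega,\ r\ge1,\ \mu(B(y,r))\ge r^{-4}V(y,r)\}.$$
This function is 1-Lipschitz, and $1\le\rho\le b$ by (B1). It satisfies
$$\mu(B(x,r))\le r^{-4}V(x,r)\quad\text{if }1\le r<\rho(x), \tag{11}$$
$$\mu(B(x,r))\ge cr^{-4}V(x,r)\quad\text{if }r\ge2\rho(x). \tag{12}$$
Inequality (11) follows from the definition. For (12), take an admissible pair $(y,t)$ with $t+d(x,y)\le r$. Then $B(y,t)\subset B(x,r)\subset B(y,2r)$. By (A1),
$$\mu(B(x,r))\ge t^{-4}V(y,t)\ge ct^{-1}r^{-3}V(x,r).$$

*Step 2: a pointwise Hardy inequality.* Let $B=B(x,r)$ with $r\ge2\rho(x)$. Lemma 2(a), applied to $u-u_{2B}$ on balls of radius $r$ centered in $B$, together with (3), bounds the oscillation of $u$ on $B$. Also $\inf_Bu^2\le\mathsf e(B)/\mu(B)$. By (12),
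$$\sup_Bu^2\le Cr^2\langle\nabla u\rangle_{6/5,2B}^2+Cr^4\,\mathsf e(2B)/|B| . \tag{13}$$

Take $r=2b$, and sum over balls centered at a maximal $2b$-separated subset of a set $U$. If $U^+$ is the $4b$-neighborhood of $U$, we obtain
$$b^{-4}\int_Uu^2\le Cb^{-2}\int_{U^+}|\nabla u|^2+C\,\mathsf e(U^+). \tag{14}$$
Since $\|\nabla u\|^2\le C\|u\|\|g\|$, the case $U=\Omega$ and Young's inequality give $\mathcal E(\Omega)\le C\mathsf e(\Omega)$. Lemma 2(a) also gives
$$u(y)^2\le Cb^4\,\mathcal E(B(y,b))/V(y,b). \tag{15}$$
By (9), $\mathsf e(\Omega)=u(x_0)$. Together with (15) at $y=x_0$, this proves (10) for $t=0$.

*Step 3: a cutoff identity.* Let $t\ge20b$, and set $U=U_{t+10b}$ and $A=U_{t-10b}\setminus U$. We claim that
$$\mathcal E(U)\le C\mathcal E(A). \tag{16}$$
We may assume that $U$ is nonempty. Let
$$\chi=\min\{1,(d(x_0,\cdot)-t)_+/b\},$$
and let $T$ be the union of the tetrahedra on which $\chi$ is neither identically zero nor identically one. On $T$, we have $t-b\le d(x_0,\cdot)\le t+2b$.

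For $v\in V_h$, write $v^*=\sup_\tau|v|$ on each tetrahedron $\tau$. Let $\chi_\tau$ be any value of $\chi$ on $\tau$. Then
$$|I_h(\chi v)-\chi v|+|\nabla I_h(\chi v)-\chi_\tau\nabla v|\le Cb^{-1}v^*, \tag{17}$$
and the left side vanishes outside $T$.

Test the first equation in (9) with $I_h(\chi g)$, and the second with $I_h(\chi u)$. This gives
$$(g,I_h(\chi g))+\int u\,I_h(\chi u)\,d\mu=a(u,I_h(\chi g))-a(g,I_h(\chi u)).$$
The terms $\chi_\tau K\nabla u\cdot\nabla g$ cancel on the right, and interpolation is exact at the nodes. By (17) and the inverse inequalities, the errors involving $g^*$ are at most $C\mathcal E(A)$. Hence
$$\mathsf e(U)\le C\mathcal E(A)+\frac Cb\,Z,\qquad Z=\int_Tu^*|\nabla g|+\int_Tu^*|u|\,d\mu_1 . \tag{18}$$

*Step 4: the bound on $Z$.* By Vitali's lemma, cover $T$ by balls $W_k=B(x_k,r_k)$ such that the balls $W_k/5$ are disjoint, where $x_k\in T$, $\rho_k=\rho(x_k)$, and $r_k=\rho_k/100$. Set
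$$W_k'=B(x_k,4r_k+1),\qquad W_k''=B(x_k,4\rho_k).$$
Both balls lie in $A$. On $W_k'$, the function $\rho$ is comparable to $\rho_k$. By (A1), the balls $W_k'$ therefore have bounded overlap. The balls $W_k''$ have bounded overlap among those indices for which $\rho_k$ lies in a given dyadic interval.

We first show that
$$\int_{W_k}|\nabla g|+\int_{W_k}|u|\,d\mu_1\le C\rho_k^{-1}|W_k|^{1/2}\,\mathsf e(W_k')^{1/2}. \tag{19}$$
If $r_k<2$, this follows from the inverse inequalities and from $\mu_1(W_k)\le C$, which is a consequence of (B2). If $r_k\ge2$, then (11) and the Cauchy–Schwarz inequality give
$$\int_{4W_k}|u|\,d\mu\le Cr_k^{-2}|W_k|^{1/2}\,\mathsf e(W_k')^{1/2}.$$
Since $x_0\notin4W_k$, Lemma 2(b) applies with $\pi=-u\mu$, and (19) follows.

Next, apply (13) on $B(x_k,2\rho_k)$, which contains every tetrahedron meeting $W_k$. We obtain
$$\sum_k\frac{|W_k|}{\rho_k^2}\sup_{W_k}(u^*)^2\le C\sum_k|W_k|\langle\nabla u\rangle^2_{6/5,W_k''}+C\sum_k\rho_k^2\,\mathsf e(W_k'').$$
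We bound the first sum by a maximal function, as in Hajłasz (1999). On $W_k$, the quantity $\langle\nabla u\rangle^2_{6/5,W_k''}$ is at most the power $5/3$ of the maximal function of $1_A|\nabla u|^{6/5}$. The first sum is thus at most $C\int_A|\nabla u|^2$. Grouping the second sum by dyadic values of $\rho_k$ bounds it by
$$C\sum_{1\le2^j\le b}4^j\,\mathsf e(A)\le Cb^2\mathsf e(A).$$
The total is at most $Cb^2\mathcal E(A)$. With (19), the Cauchy–Schwarz inequality gives
$$Z\le C\{b^2\mathcal E(A)\}^{1/2}\Big\{\sum_k\mathsf e(W_k')\Big\}^{1/2}\le Cb\,\mathcal E(A).$$
By (18), $\mathsf e(U)\le C\mathcal E(A)$.

*Step 5: conclusion.* Test the first equation in (9) with $I_h(\chi u)$. By (17),
$$b^{-2}\int_U|\nabla u|^2\le Cb^{-2}\|g\|_{L^2(U)}\|u\|_{L^2(U)}+C\mathcal E(A).$$
Since $U^+\subset U\cup A$, combining this with (14), Step 4, and Young's inequality proves (16).

Adding $C\mathcal E(U)$ to both sides of (16) gives
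$$\mathcal E(U_{t+10b})\le\frac C{C+1}\,\mathcal E(U_{t-10b}).$$
Iteration, as in Matveev (1992), yields (10).

The first bound of the theorem follows from (10), (15), and $V(x_0,b)\le C\{1+d(x_0,y)/b\}^3V(y,b)$, after reducing $c$. The second follows because its left side equals $\lambda^{-1}\int_{U_t}u^2\,d\mu$. ∎

### C | Proof of Proposition 1

Here and in Section F, the unit of length is the side of a voxel. Each voxel is split into six tetrahedra around a main diagonal.

For even $m$, let
$$D=[0,m]^3\cup([m,m+1]\times[0,1]^2),\qquad\Gamma=\{m+1\}\times[0,1]^2 .$$
The domain $D$ is bi-Lipschitz to a cube, uniformly in $m$. Reflect $D$ and its mesh alternately in the small end face $\Gamma$ and in the opposite large face. This produces a chain $D_1,\dots,D_{4k}$, whose union is $\Omega$.

Place $p_1$ at the center of the first cube, and one location $q_j$ at a node of each neck $D_{2j-1}\cap D_{2j}$. Take $\lambda=m$ and $b=3m$. Up to the diameter of $\Omega$, we have $V(y,r)\asymp r\min(r,m)^2$. For large $m$, the stated assumptions follow. Let $x$ be the center of the last cube, so that $d(x,p_1)\ge kb$. We now fix $k$ and let $m\to\infty$.

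For $v\in V_h$, let $\bar v_j$ be its mean on $D_j$, and set
$$\delta(v)=m^{-1/2}\|\nabla v\|+m^{1/2}\|L_hv\| .$$
Each of the quantities
$$|v(p_1)-\bar v_1|,\quad|v(x)-\bar v_{4k}|,\quad|\bar v_{2j}-\bar v_{2j+1}|,\quad|2v(q_j)-\bar v_{2j-1}-\bar v_{2j}| \tag{20}$$
is at most $C\delta(v)$. The first two bounds follow from Lemma 2(a) on $D$, with radius $m/4$, and the Poincaré inequality. The third is the Poincaré inequality on two pieces sharing a large face. For the fourth, apply Lemma 2(a) to the sum of $v$ and its reflection in the neck. This sum satisfies the finite element equation on $D$ with the natural boundary condition on $\Gamma$.

Let $X$ minimize $\int_D|\nabla X|^2/\int_DX^2$ among finite element functions vanishing on $\Gamma$, with $\int_DX^2=|D|$. The minimum $\vartheta$ is at most $Cm^{-3}$, as one sees by taking the value one at all other nodes. Extend $X$ oddly across the necks and evenly across the large faces. Then $L_hX=\vartheta X$ on $\Omega$, and $X(q_j)=0$. The Poincaré inequality gives $|\bar X_1|\to1$. Since $\delta(X)\to0$, we have $|X(p_1)|\to1$.

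Take the response one at $p_1$ and zero elsewhere, so that the estimate is $v=\kappa(\cdot,p_1)$. Comparison with $X/X(p_1)$ gives $J_\lambda(v)=O(m^{-2})$. Therefore
$$v(p_1)\to1,\qquad v(q_j)\to0,\qquad\|L_hv\|=O(m^{-3/2}).$$
Put $\omega=\max_j|\bar v_j|$. From $\|\nabla v\|^2\le\|L_hv\|\|v\|$ and $\|v\|=O(m^{3/2}\omega+m\|\nabla v\|)$, we obtain $\delta(v)=O(m^{-1/2}(1+\omega))$. The bounds on (20) now show first that $\omega$ stays bounded, and then that $|\bar v_j|\to1$ for all $j$. Hence $|v(x)|\to1$. ∎

### D | Proof of Theorem 2

(i) The variance bound is Theorem 1 with $t=0$. Take $x_0=x$ and $v=f$ in the second equation of (9). This gives $f(x)-\mathbb E\hat f(x)=(g,L_hf)$. By (10) and (A1),
$$\int|g|\le\sum_{j\ge0}V(x,(j+1)b)^{1/2}\,\mathcal E(U_{jb})^{1/2}\le Cb^2 ,$$
which proves the bias bound. The supremum of $|\hat f-\mathbb E\hat f|$ is attained at a node, so the uniform bound follows from the usual bound for the maximum of $N$ Gaussian variables.

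(ii) A covering argument shows that $B(x,jb)$ contains at most $Cj^3\nu V(x,b)$ locations, for $j\ge1$. Theorem 1 then gives
$$\sum_i|\kappa(x,p_i)|\{1+d(x,p_i)/b\}\le C .$$
The first bias bound follows by writing $f=v+(f-v)$ and using (i). The second follows because the weights sum to one.

For the lower bound, compare the signals $0$ and $\Lambda\{b^\alpha-d(x,\cdot)^\alpha\}_+$. Both belong to $\mathcal H^\alpha(\Lambda)$, and their Kullback–Leibler divergence is at most $C_0/2$. The two-point method (Tsybakov, 2009, Chapter 2) bounds the minimax risk below by $c\Lambda^2b^{2\alpha}$. ∎

### E | Proof of Theorem 3

*Step 1: a distant error has little effect.* Fix $x\in\Omega$ and $j$, and let $\lambda=\nu b_j^4$. In our units, $b\le CN'$ and $c/N'\le\nu\le Cn$. Thus $\lambda+\lambda^{-1}\le e^{C\ell}$ and $j_*\le C\ell$.

On the true mesh, (9) with $x_0=x$ reads
$$\mathbb A\begin{bmatrix}\mathbf u\\ \mathbf g\end{bmatrix}=\begin{bmatrix}\boldsymbol\psi(x)\\0\end{bmatrix},\qquad\mathbb A=\begin{bmatrix}\Psi^\top\Psi/\lambda&R_1\\R_1&-R_0\end{bmatrix}.$$
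Use primes for the corresponding objects on $\mathcal T'$, and extend unprimed vectors and matrices by zero. The right sides of the two systems agree. The matrix $\mathbb A'-\mathbb A$ has norm at most $C(1+n/\lambda)$, and its nonzero entries involve only vertices of added tetrahedra.

We need only a crude bound on $(\mathbb A')^{-1}$. For a finite element function $v$ on $\mathcal T'$, summation along mesh edges gives $\|v\|_\infty\le|v(p_1)|+C\sqrt{N'}\|\nabla v\|$. Since $\|\nabla v\|^2\le C\|v\|\|L_h'v\|$, it follows that
$$\|v\|^2\le CN'v(p_1)^2+C(N')^4\|L_h'v\|^2 .$$
The inverse of the Schur complement $\Psi'^\top\Psi'/\lambda+P'$ therefore has norm at most $e^{C\ell}$. The same holds for $(\mathbb A')^{-1}$, because $R_1'$ and $(R_0')^{-1}$ have bounded norms.

Subtracting the two systems, we obtain
$$\|\mathbf u'-\mathbf u\|\le e^{C\ell}\max_{\xi\in\Xi}\{|u(\xi)|+|g(\xi)|\}.$$
By (10) and the inverse inequalities, this maximum is at most $\exp\{C\ell-c\,d(x,\Xi)/b_j\}$. Give weight zero in the true-mesh estimator to locations outside $\Omega$. At those locations, the zero extension of $\mathbf u$ involves only its values on $\Xi$. Consequently,
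$$\sum_i|\kappa'(x,p_i)-\kappa(x,p_i)|\le\exp\{C\ell-c\,d(x,\Xi)/b_j\}. \tag{21}$$

*Step 2: coverage.* Call $j$ *clean at* $x$ if $d(x,\Xi)\ge C_3\ell b_j$. If $j$ is clean, so are all larger indices. By choosing $C_3$ large, we make (21) smaller than any prescribed fixed power of $e^{-\ell}$ for clean indices. Theorem 2(i) and $\nu V(x,b_j)\le n$ then give
$$|\mathbb E\hat f_j(x)-f(x)|\le C\Lambda b^2+M/n,\qquad\sigma_j(x)^2\le\frac{C\sigma^2}{\nu V(x,b_j)} .$$
For $C_2$ large, with probability at least $1-1/n$, every clean interval $\mathcal I_j(x)$ contains $f(x)$. The complementary event contributes at most $4M^2/n$ to the mean squared error at $x$. We now work on the event of coverage.

*Step 3: points far from $\Xi$.* Suppose that the index $0$ is clean. Both projections in the definition of $\tilde f(x)$ are then onto intervals containing $f(x)$. Hence $|\tilde f(x)-f(x)|\le|\hat f_0(x)-f(x)|$.

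By Theorem 2(i) and (2), the root mean squared error of $\hat f^\circ(x)$ is at most $\sigma e^{C\ell}$. Thus (21), with $C_3$ large, gives
$$\mathbb E\{\hat f_0(x)-f(x)\}^2\le\mathbb E\{\hat f^\circ(x)-f(x)\}^2+(\sigma^2+M^2)/n .$$

*Step 4: the other points.* If the smallest clean index is $j\ge1$, both $f(x)$ and the result of the first projection lie in $\mathcal I_j(x)$. If no index is clean, take $j=j_*$, and use $|\tilde f-f|\le2M$ and $\nu V(x,b_{j_*})\le C$. In both cases, using (2) in the first,
$$d(x,\Xi)<2C_3\ell b_j,\qquad\{\tilde f(x)-f(x)\}^2\le\frac{C\ell(\sigma^2+M^2)}{\nu V(x,b_j)} .$$
For each $\xi\in\Xi$, condition (A1) gives
$$\int_{B(\xi,2C_3\ell b_j)}\frac{dx}{V(x,b_j)}\le C\ell^3 .$$
Summing over $\xi$ and $j$, these points contribute at most $Cs\ell^5(\sigma^2+M^2)/\nu$ to the integrated error. Divide by $|\Omega|$ and use $\nu|\Omega|\ge n/C_0$. ∎

### F | Proof of Theorem 4

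*The domains.* We work in $[0,m]^3$. Let $Q$ be a horizontal lattice square centered at $(m/4,m/2)$. Its side $w\le m/16$ is a multiple of 8, comparable to a small constant times $\sqrt s$.

Consider integer height functions $H$ on the horizontal grid, equal to $m/2$ outside $Q$. Call a node *upper* if $x_3>H(x_1,x_2)$, and *lower* otherwise. Obtain $\Omega_H$ from the cube by deleting the voxels in $\{x_1\le m/2\}$ that have both upper and lower vertices. This creates a sulcus one voxel thick. We allow two types of height function:

(a) $H=m/2+2$ on any subset of a fixed array of $2\times2$ blocks of nodes, spaced 8 apart in $Q$, and $H=m/2$ elsewhere;

(b) $H=m/2+t$ on all of $Q$, where $2\le t\le w$.

Obtain $\mathcal T'$ from the flat case $H\equiv m/2$ by restoring the deleted voxels over the concentric square $2Q$. It contains the mesh of every $\Omega_H$. Every grid point is a node of each of these meshes, and $|\Xi|\le Cw^2\le s$.

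The banks of $\Omega_H$ have well separated box-shaped protrusions or indentations, of height at most twice their width. Each can be flattened by a map supported near it, with an absolute bi-Lipschitz constant. The slit cube can then be opened like a book. Hence $\Omega_H$, with its geodesic distance, is uniformly bi-Lipschitz to a cube. Conditions (A1)–(A3) hold, and $V(x,r)\asymp r^3$ for $r\le m$. Condition (D) holds with $b_{\min}$ and $\nu$ of order one in these units.

*The signals.* Fix a smooth function $\varphi$ with values in $[0,1]$, equal to one on $[0,3/8]$ and zero on $[7/16,1]$. Let $f_H$ equal $\varphi(x_1/m)$ at upper nodes and zero at lower nodes.

On $\Omega_H$, this function varies only in a box within the upper bank, where it depends on $x_1$ alone. Integration by parts in $x_1$ gives $|a(f_H,\psi_k)|\le Cm^{-2}$. The entries of $R_0^{-1}$ decay exponentially in mesh distance (Demko et al., 1984), so its absolute row sums are bounded. Therefore $\|L_hf_H\|_\infty\le Cm^{-2}$, which is an absolute bound in the original units.

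For $H\equiv m/2$, we also include all signed sums of $\asymp(m/r)^3$ disjoint interpolated smooth bumps in the interior of the lower bank. Their width is $r\asymp m^{4/7}$ and their height is $(r/m)^2$. The interior stiffness stencil is centrally symmetric and has zero row sum. Taylor's formula thus gives the same bound on $L_hf$.

Part (i) now follows from Theorems 2 and 3, with $b\asymp m^{4/7}$.

*Proof of (ii).* We apply Assouad's method (Tsybakov, 2009, Chapter 2) twice. Changing the sign of one smooth bump gives divergence $O(r^7/m^4)=O(1)$. The maximal risk is therefore at least $c(r/m)^4\asymp n^{-4/7}$.

The second application follows the constructions used for boundary estimation (Korostelev & Tsybakov, 1993). Raise the blocks in (a) independently with probability $1/2$. Changing one block changes eight means by one. The voxel over that block, between heights $m/2+1$ and $m/2+2$, belongs to $\Omega_H$ in both states. The signal there is one in one state and zero in the other. Each block thus contributes at least $c$ to the Bayes integrated error. There are $\asymp s$ blocks, and $|\Omega_H|\asymp n$, so the maximal risk is at least $cs/n$.

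*Proof of (iii).* Let $S=(I+\lambda P')^{-1}$ and $b=\lambda^{1/4}$. Since all nodes belong to the true mesh,
$$n\,\mathcal R(\hat f)\ge c\{\|(I-S)\mathbf f\|^2+\operatorname{tr}S^2\}.$$

Suppose that $b\le w$. Disjoint tent functions in the lower bank show that $L_h'$ has at least $cn/\max(b,1)^3$ eigenvalues below $Cb^{-2}$. By the min–max principle, the eigenvalues of $P'$ are comparable to the squares of those of $L_h'$. Hence
$$\operatorname{tr}S^2\ge cn/\max(b,1)^3 .$$

Next, suppose that $b'=\min(b,w)$ exceeds a large constant. Let $\boldsymbol\phi$ be the difference between the nodal vectors of $f_H$ in the flat case and in case (b). It is the indicator of $\asymp w^2t$ nodes, with $t$ nodes on each vertical line over $Q$. These lines are unbroken in $\mathcal T'$. Along each of them,
$$\max_lv_l^2\le C\Big\{\frac1{b'}\sum_lv_l^2+b'\sum_l(v_{l+1}-v_l)^2\Big\}.$$
Sum over the lines and use $\|\nabla v\|^2\le\|v\|\|L_h'v\|$. For every vector $\mathbf v$, this gives
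$$(\boldsymbol\phi^\top\mathbf v)^2\le C\,\frac t{b'}\,\|\boldsymbol\phi\|^2\;\mathbf v^\top(I+\lambda P')\mathbf v .$$
Take $\mathbf v=S\boldsymbol\phi$ and $t=\lfloor cb'\rfloor$, with $c$ small. Then $\boldsymbol\phi^\top S\boldsymbol\phi\le\|\boldsymbol\phi\|^2/2$, so $\|(I-S)\boldsymbol\phi\|\ge\|\boldsymbol\phi\|/2$. One of the two signals therefore has $\|(I-S)\mathbf f\|^2\ge cw^2b'$.

The maximum of $n\mathcal R(\hat f)$ over the family is thus at least
$$cn\ \ \text{if }b\le C,\qquad c\,(w^2b+n/b^3)\ \ \text{if }C<b\le w,\qquad cw^3\ \ \text{if }b>w .$$
Since $cn^{1/6}\le w\le n^{1/3}$, each of these is at least $cw^{3/2}n^{1/4}$. Dividing by $n$ and using $w^2\asymp s$ gives $c(s/n)^{3/4}$. ∎
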